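\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fl}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{The Worst-Case Floor of Exact Q-MINO under Martingale Noise\\ Has a Sharp Alignment Threshold at $1/16$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Q-MINO is an optimizer for quantization-aware training. It steps along the shortest convex combination of its last $m$ momentum vectors that keeps a fraction $\rho$ of alignment with the newest one. We study its worst-case stationarity floor when this subproblem is solved exactly, with no drift penalty or regularizer. The worst case ranges over smooth, lower-bounded objectives in all dimensions and over martingale noise of variance at most $\sigma^2$, whose law may vary with time. For unbiased gradients, we prove that the floor vanishes as $m\to\infty$ if and only if $\rho\ge1/16$. Above this threshold it decays like $\sigma/\sqrt m$. Below it, a binary-tree construction makes the method diverge on a convex function, at a gradient norm that does not decrease with $m$. For each fixed $\rho\in(0,1)$ other than $1/16$, we find the floor up to constant factors for every $m\ge2$, every momentum coefficient and every level of gradient bias.
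\end{abstract}

\section{Introduction}

Quantization-aware training updates full-precision weights using surrogate gradients, most often those of the straight-through estimator \cite{BLC13}. These gradients are both biased and noisy. To stabilize them, Li \cite{Li26} proposed the \emph{quantization-aware minimal-norm optimizer} (Q-MINO). It stores a \emph{bundle} of $m$ recent momentum vectors and searches their convex hull for a short direction. Since that hull may contain the origin, an \emph{alignment constraint} $\ip{d}{g}\ge\rho\|g\|^2$ ties the direction $d$ to the newest momentum vector $g$.

Theorem 5 of \cite{Li26} states that, with decreasing step sizes, the iterates approach the set where the gradient norm is $O(\delta/\sqrt\rho)$. Here $\delta$ bounds the bias. Neither the noise nor the bundle size appears in this bound. We show that a noise term is necessary and find its order. The main question is then whether more memory removes that term. The answer changes abruptly at $\rho=1/16$.

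\subsection{The Bias of Minimal-Norm Directions}

Shortest vectors in hulls of gradients are classical in nonsmooth optimization \cite{Wol75} and in multi-objective optimization \cite{Des12}. Liu and Vicente \cite{LV19} showed that such a vector is biased when it is computed from unbiased samples. The bias can be controlled by growing the batches \cite{LV19,Che26} or by tracking the gradients \cite{Fer22}. In those works the hull has one vertex for each objective. In Q-MINO the vertices are successive estimates of a single gradient, and the oldest is evicted at each step. Our main construction exploits this eviction.

The closest model for our question is the work of Koloskova, Hendrikx and Stich \cite{KHS23}, who proved matching bounds on the floor of clipped SGD. Ajalloeian and Stich \cite{AS20} did so for SGD with biased gradients. Our use of a rare, large sample to offset a typical one follows \cite{KHS23} and the counterexamples to Adam in \cite{RKK18}. We know of no earlier threshold result for the alignment parameter.

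\subsection{Outline \& Summary of Contributions}

Section 2 describes the iteration, Section 3 states the results, and Section 4 gives the worst-case instances. Section 5 discusses their scope. Our contributions concern the exact iteration of Section 2, under noise whose law may vary with time.

\begin{itemize}
\item \textbf{Divergence Below the Threshold:} For $\rho<1/16$, momentum $\beta$ and every sufficiently long bundle, unbiased noise can make Q-MINO climb a convex function forever, at gradient norm of order $\sigma\sqrt{1-\beta}$. The dimension of the example is at most $m$.
\item \textbf{Descent Above the Threshold:} For $\rho>1/16$, a deterministic inequality shows that the averaged direction is a descent direction once block averages of the momentum are accurate enough. A refinement shows that the noise floor also vanishes at $\rho=1/16$ as $m\to\infty$.
\item \textbf{Matching Bounds:} For fixed $\rho\in(0,1)\setminus\{1/16\}$, we obtain the order of the floor jointly in $m$, $\beta$, $\delta$ and $\sigma$.
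\end{itemize}

\section{The Exact Q-MINO Iteration}

Fix $\rho\in(0,1)$, $m\ge2$ and $\beta\in[0,1)$, and write $\gamma=1-\beta$. Given stochastic gradients $\hat g_k$ and $g_{-1}=0$, the iteration is
\begin{align}
g_k&=\beta g_{k-1}+\gamma\hat g_k,\qquad K_k=\conv\{g_j:\max(0,k-m+1)\le j\le k\},\notag\\
d_k&=\arg\min\{\|d\|:\ d\in K_k,\ \ip{d}{g_k}\ge\rho\|g_k\|^2\},\label{eq:dir}\\
x_{k+1}&=x_k-\eta_kd_k.\notag
\end{align}
This is Algorithm 1 of \cite{Li26} with zero drift coefficient, no proximal term, and the exact minimizer in place of its Frank--Wolfe approximation. Since $g_k$ is feasible, $\|d_k\|\le\|g_k\|$. We call the set of indices $j$ in the definition of $K_k$ the \emph{window} of $k$.

In one dimension,
\begin{equation}\label{eq:med}
d_k=\operatorname{median}\big(\min K_k,\ \rho g_k,\ \max K_k\big).
\end{equation}
In that case, if $g_k\ne0$, the feasible directions form an interval that excludes $0$. When the drift penalty vanishes, the first Frank--Wolfe step of \cite{Li26} has step size one and lands on the endpoint nearest $0$. Later steps stay there.

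\section{Theoretical Analysis}

\subsection{Assumptions \& Mathematical Preliminaries}

We use the gradient model of \cite[Appendix A]{Li26}, with conditioning on the whole past. The initial point is deterministic.

\begin{itemize}
\item \textbf{Objective:} The function $f$ is bounded below on a Euclidean space and has an $L$-Lipschitz gradient for some $L$.
\item \textbf{Bias \& Noise:} We have $\hat g_k=\nabla f(x_k)+e_k+\xi_k$, where $e_k$ and $\xi_k$ are adapted to a filtration $(\F_k)$ and
\[
\|e_k\|\le\delta,\qquad \E[\xi_k\mid\F_{k-1}]=0,\qquad \E[\|\xi_k\|^2\mid\F_{k-1}]\le\sigma^2.
\]
\item \textbf{Step Sizes:} The $\eta_k>0$ are deterministic and nonincreasing, with $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$.
\end{itemize}

\begin{definition}[Floor \& Divergence]
The \textbf{floor} $\Fl=\Fl(\rho,m,\beta,\delta,\sigma)\ge0$ is given by
\[
\Fl^2=\sup\ \limsup_{T\to\infty}\frac{\sum_{k<T}\eta_k\,\E\|\nabla f(x_k)\|^2}{\sum_{k<T}\eta_k},
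\]
where the supremum is over all instances satisfying these assumptions, in all dimensions.

We say that Q-MINO \textbf{diverges at level $G$} if some convex objective and some unbiased oracle satisfy the assumptions and have the following property. For every admissible step sequence and every $\epsilon>0$, there is an $x_0$ such that, with probability at least $1-\epsilon$, $\|\nabla f(x_k)\|\ge G$ for all $k$ and $f(x_k)\to\infty$.
\end{definition}

Divergence at level $G$ implies $\Fl\ge G$. The symbols $c_\rho,C_\rho$ denote positive constants that depend only on $\rho$, and $\asymp_\rho$ denotes equality up to such factors. For a sequence $(g_k)$ and a finite set of times $I$, we write $g_I$ for its average over $I$.

\subsection{Threshold \& Floor Results}

All proofs are in Appendix A. We begin with the geometry of one step.

\begin{lemma}[Structure of the Direction]\label{lem:kkt}
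There is $\tau_k\in[0,\rho]$ such that $n_k=d_k-\tau_kg_k$ and $u_k=(\rho-\tau_k)g_k$ satisfy
\[
d_k=\rho g_k+n_k-u_k,\qquad \|n_k-2u_k\|\le\|n_k\|,\qquad \ip{n_k}{y}\ge\|n_k\|^2\quad(y\in K_k).
\]
In particular, $\max\{\|u_k\|,\|d_k-\rho g_k\|\}\le\|n_k\|\le\dist(0,K_k)$.
\end{lemma}

Write $n_k-u_k=\frac12n_k+\frac12(n_k-2u_k)$. For $\mu\in K_k$, the lemma then gives
\[
\ip{d_k}{\mu}\ge\rho\ip{g_k}{\mu}+\tfrac12\big(\|n_k\|^2-\|n_k\|\|\mu\|\big)\ge\rho\ip{g_k}{\mu}-\tfrac18\|\mu\|^2 .
\]
The constant $1/8$ is familiar from products of two orthogonal projections \cite{Kla12}. This one-step bound yields descent on average only for $\rho>1/8$. To reach $1/16$, we also compare different steps.

\begin{lemma}[Block Descent]\label{lem:block}
There are absolute constants $c,C>0$ with the following property. Let $\rho\ge1/16$, and let $N,\ell\ge1$ be integers with $(2^N+1)\ell\le m$. Let $U_0,\dots,U_{2^N}$ be consecutive blocks of $\ell$ times each, and put $U=U_1\cup\dots\cup U_{2^N}$. For any sequence $(g_k)$ and any vector $\mu$, set
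\[
E=\max_i\|g_{U_i}-\mu\|,\qquad S^2=\frac1{|U|}\sum_{k\in U}\|g_k\|^2,\qquad \mathrm{Err}=\frac{\|\mu\|^2}{\sqrt N}+\sqrt N E^2 .
\]
Then the directions \eqref{eq:dir} satisfy
\begin{align}
\ip{d_U}{\mu}&\ge c\Big(1-\frac1{16\rho}\Big)\|\mu\|^2-C\,\mathrm{Err},\label{eq:blockA}\\
\ip{d_U}{\mu}&\ge c\big(\theta\|\mu\|^2-\theta^2S^2\big)-C\,\mathrm{Err}\qquad(0<\theta\le1).\label{eq:blockB}
\end{align}
\end{lemma}

\begin{lemma}[Upper Bounds]\label{lem:upper}
Under the assumptions of \S3.1:
\begin{enumerate}
\item $\Fl\le\frac2\rho(\delta+\sigma\sqrt\gamma)$.
\item If $\gamma m\le1$, then $\Fl\le\delta+5\sigma\gamma\sqrt m$.
\item If $\rho>1/16$, then $\Fl\le C_\rho(\delta+\sigma/\sqrt m)$.
\item If $\rho=1/16$ and $\delta=0$, then $\Fl\le C\sigma(\log m)^{-1/4}$ for an absolute constant $C$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Scalar Divergence]\label{lem:scalar}
Let $\sigma>0$. In one dimension, Q-MINO diverges at level
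\[
\frac{(1-\rho)\sigma}{720}\min\Big\{\gamma\sqrt m,\ \frac1{\sqrt m}\Big\}.
\]
When $\beta=0$, the noise in the example is i.i.d.
\end{lemma}

\begin{lemma}[Divergence Below the Threshold]\label{lem:tree}
Let $\sigma>0$ and $\rho<1/16$. There is $M_\rho$ such that, whenever $\gamma m\ge M_\rho$, Q-MINO diverges at level $c_\rho\sigma\sqrt\gamma$ in dimension at most $\gamma m$. When $\beta=0$, the noise vectors in the example are independent and their laws are periodic in $k$.
\end{lemma}

\begin{theorem}[Sharp Alignment Threshold]\label{thm:main}
Consider the iteration \eqref{eq:dir} under the assumptions of \S3.1, and fix $\rho\in(0,1)$. Uniformly in $m\ge2$, $\beta\in[0,1)$ and $\delta,\sigma\ge0$,
\[
\Fl\ \asymp_\rho\ \delta+\sigma\cdot
\begin{cases}
(1-\beta)\sqrt m&\text{if }(1-\beta)m\le1,\\
1/\sqrt m&\text{if }(1-\beta)m\ge1\text{ and }\rho>1/16,\\
\sqrt{1-\beta}&\text{if }(1-\beta)m\ge1\text{ and }\rho<1/16.
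\end{cases}
\]
Moreover, for $\delta=0$ and fixed $\sigma>0$ and $\beta$, we have $\Fl\to0$ as $m\to\infty$ if and only if $\rho\ge1/16$.
\end{theorem}

Part 1 of Lemma~\ref{lem:upper} uses only the alignment constraint and $\|d_k\|\le\|g_k\|$. Below the threshold, therefore, minimizing over a long bundle guarantees no better order than these two properties already do.

\section{Worst-Case Constructions}

\subsection{Prescribing the Momentum}

In each example the true gradient is a constant vector $\mu$ along the trajectory. We design the momentum error $y_k=g_k-\mu$ and recover the noise from it.

\begin{lemma}[Ascent Criterion]\label{lem:ascent}
Let $\mu\ne0$ and $s,\sigma>0$. Let $(y_k)_{k\ge-1}$ be a function of a finite Markov chain with one closed communicating class and natural filtration $(\F_k)$. Suppose that
\[
y_{-1}=-\mu,\qquad \E[y_k\mid\F_{k-1}]=\beta y_{k-1},\qquad \E[\|y_k-\beta y_{k-1}\|^2\mid\F_{k-1}]\le\gamma^2s^2.
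\]
If the directions computed from $g_k=\mu+y_k$ satisfy $\E\ip{d_k}{\mu}<0$ in the stationary regime, then Q-MINO diverges at level $\sigma\|\mu\|/s$.
\end{lemma}

Two of the three examples use the following \emph{hold--decay chain}. Let $\pi_k$ be finitely supported laws, periodic in $k$, with mean zero and second moment at most $V$. Fix $B\ge\|\mu\|^2$. Call $y$ \emph{large} if $\beta\|y\|^2>B$, and \emph{small} otherwise. Starting from $y_{-1}=-\mu$:
\begin{itemize}
\item If $y_{k-1}$ is large, put $y_k=\beta y_{k-1}$.
\item If $y_{k-1}$ is small, put $y_k=y_{k-1}$ with probability $\beta$. Otherwise \emph{draw} $y_k$ from $\pi_k$.
\end{itemize}
When $\beta=0$, every step is a draw.

Together with the phase of $k$, this is a finite chain. A fixed atom of $\pi_0$ at phase $0$ can be reached from every state, so there is one closed class. The conditional mean is $\beta y_{k-1}$. The conditional variance is zero at a large state and at most $\gamma V+\beta\gamma\|y_{k-1}\|^2$ at a small one. We may therefore take
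\begin{equation}\label{eq:s}
s^2=(V+B)/\gamma.
\end{equation}
We also have
\begin{equation}\label{eq:drift}
\E[\|y_k\|^2\mid\F_{k-1}]\le\beta\|y_{k-1}\|^2+\gamma V.
\end{equation}
Iterating the two moment relations shows that, in the stationary regime and at every phase,
\begin{equation}\label{eq:stat}
\E y_k=0,\qquad \E\|y_k\|^2\le V,\qquad \Prob(y_k\text{ is large})\le V/B.
\end{equation}

\subsection{Scalar Examples}

\textbf{Long bundles ($\gamma m\ge1$).} Put $p=1/(10\gamma m)$ and $V=(1-p)/p$. Let $\pi_k$ give mass $1-p$ to $-1$ and mass $p$ to $V$. This law has mean zero and second moment $V$. Use the hold--decay chain with $B=2V$ and $\mu=(1-\rho)/20$.

\medskip\noindent
\textbf{Short bundles ($\gamma m<1$).} Put $J=\lceil\sqrt{2/(\gamma m)}\,\rceil$, $h=(1-\rho)/(2J)$ and $\mu=h/60$. The states are the initial state $-\mu$, the state $-1$, and the states $1+hW$ with $W\in\{-J,\dots,J\}$. With probability $\gamma$, the chain resets to a uniform element of $\{-1,1\}$. Otherwise, if it is at $1+hW$ with $|W|<J$, then $W$ moves up by one or down by one, each with conditional probability $1/(2m)$. In all remaining cases the state is unchanged.

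\subsection{The Binary-Tree Example}\label{sec:tree}

We arrange that, at most times $k$, the shortest vector in the bundle is a prescribed vector $p_k$ that already satisfies the alignment constraint. Typical gradients then produce only the short step $p_k$. The rare gradients that offset them are passed on with a factor close to $\rho$, and they push the iterate uphill.

The difficulty is that each rare gradient destroys the optimality of $p_k$ and then stays in the bundle for $m$ steps. So $p_k$ must keep moving to fresh coordinates, at a cost in variance that is independent of $m$. We achieve this by writing $p_k$ as a sum along a path in a binary tree. Each summand is placed in the bundle while it is needed, and is kept out while its sibling is needed.

\medskip\noindent
\textbf{The tree.} Let $\rho<1/16$ and $b^2=(1+16\rho)/2$, so that $16\rho<b^2<1$. Let $\epsilon\in(0,1/4)$ be a constant depending only on $\rho$, to be fixed in the proof. Put $\ell=\lceil\epsilon^{-3}/\gamma\rceil$. Assuming $m\ge\ell$, choose $N\ge2$ with
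\[
4m\le P:=2^N\ell<8m .
\]
For $0\le l\le N$, the \emph{arcs of level $l$} are the sets $[i2^l\ell,(i+1)2^l\ell)$ in $\mathbb Z/P\mathbb Z$. Let $I_l(k)$ be the one containing $k$. An arc $I$ of level $l<N$ has a parent $\hat I$ and a sibling $I'=\hat I\setminus I$.

\medskip\noindent
\textbf{The vectors.} Take orthonormal vectors $\phi_I$, one for each arc, and write $\nu$ for the vector of the root. Take one more vector $t$, orthogonal to all of them, with $\|t\|^2=b^2/(16\rho^2)$. Define positive numbers $a_l$ by
\[
a_N^2=2\rho,\qquad a_l^2=\frac{1-b^2}{l(l+1)}\quad(1\le l<N),\qquad \sum_{l=0}^Na_l^2=1 .
\]
Then $a_0^2+a_N^2\ge b^2$, so $a_0^2>14\rho$. Put $\Lambda_l=\sum_{i\le l}a_i^2$ and
\[
\mu=\frac{\nu}{a_N}+t,\qquad p_k=\sum_{l=0}^Na_l\phi_{I_l(k)},\qquad v_k=\frac{a_0}{2\rho}\phi_{I_0(k)}+t .
\]
For an arc $I$ of level $l<N$, put
\[
z_I=\Lambda_l\Big(\frac{\phi_I}{a_l}-\frac{\phi_{\hat I}}{a_{l+1}}\Big)-\ind_{\{l=0\}}\,t,\qquad w_l=\frac{N+1}{N(l+1)(l+2)} .
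\]
The weights $w_0,\dots,w_{N-1}$ sum to one. Orthonormality and telescoping give
\begin{equation}\label{eq:tree}
\|p_k\|^2=\ip{\mu}{p_k}=1,\qquad \ip{z_I}{p_k}=-\Lambda_l\ind_{\{k\in I'\}},\qquad p_k=\sum_{l<N}w_l\Big(\mu+\frac{z_{I_l(k)}}{w_l}\Big).
\end{equation}

\medskip\noindent
\textbf{The noise.} Call an arc $I$ of level $l<N$ \emph{open at time $j$} if the set $\{j,\dots,j+m-1\}$, taken modulo $P$, meets $I$ and misses $I'$. An open arc contains $j$ or $j+m-1$, since otherwise that set would contain both neighbors of $I$, one of which lies in $I'$. So at most two arcs of each level are open.

For each open arc $I$ of level $l$, the law $\pi_j$ gives mass
\[
q_l=\epsilon\,2^{-l/2}/14
\]
to each of $\pm z_I/w_l$. These masses total at most $\epsilon$. The remaining mass is divided between $v_j$ and $-(\epsilon^{-4}-1)v_j$ in the proportions $1-\epsilon^4$ and $\epsilon^4$. Thus $\pi_j$ has mean zero.

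Since $\|z_I\|/w_l\le C_\rho(l+1)^3$, the second moment of $\pi_j$ is at most
\[
C_\rho\Big(\epsilon^{-4}+\sum_{l\ge0}2^{-l/2}(l+1)^6\Big)=:V,
\]
which does not depend on $N$. Enlarge $V$ so that $V\ge\|\mu\|^2$ and $V\ge\|v_j\|^2$. We use the hold--decay chain with $B=V/\epsilon$. The dimension is $2^{N+1}\le16m/\ell\le\gamma m$.

\section{Discussion}

\subsection{Consequences for Q-MINO \& Its Hyperparameters}

\begin{itemize}
\item \textbf{The Earlier Guarantee:} On the divergence event of Lemma~\ref{lem:scalar}, all iterates are positive. With the sign quantizer, the drift penalty of \cite{Li26} therefore vanishes. Also, $g_k=0$ only while the whole bundle is zero. By Section 2, the examples apply to Algorithm 1 of \cite{Li26} with no regularizer, any drift coefficient and any positive number of Frank--Wolfe steps.

For $\beta=0$, the assumptions of \cite[\S3.1]{Li26} hold with $\delta=0$, and the objective is semialgebraic, hence Kurdyka--\L ojasiewicz. So part 2 of Theorem 5 there fails as stated. Its proof uses the recursion $\E[\mathcal V_{k+1}\mid\F_k]\le(1-\beta)\mathcal V_k+C_1\eta_k^2$ for the tracking error, which omits the variance of the new sample.
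\item \textbf{Alignment ($\rho$):} The values $0.1$ and $0.15$ used in the main experiments of \cite{Li26} are above the threshold. The value $0.05$ would be below it.
\item \textbf{Bundle Size ($m$):} Above the threshold, the order of the floor rises until $m\approx1/(1-\beta)$ and then falls. Below the threshold, it rises to the same order and stays there.
\end{itemize}

\subsection{Limitations}

\begin{itemize}
\item \textbf{Algorithm:} The upper bounds and the tree example concern the exact subproblem, without a drift penalty or regularizer.
\item \textbf{Noise:} The tree example uses time-varying noise and a dimension that grows with $m$. We claim no threshold for i.i.d.\ noise or in fixed dimension. The oracles are not derived from a particular quantized network.
\item \textbf{Constants:} Our constant in Lemma~\ref{lem:upper}(3) is $\exp(O((\rho-1/16)^{-2}))$, and $M_\rho$ is also large. The theorem does not predict a visible transition at practical bundle sizes.
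\end{itemize}

\subsection{Future Work}

At $\rho=1/16$, with $\delta=0$ and fixed $\beta$, our bounds leave the rate between $m^{-1/2}$ and $(\log m)^{-1/4}$. The growth of the optimal constant as $\rho\downarrow1/16$ is also open, as is the effect of a fixed Frank--Wolfe budget in high dimension.

\subsection*{AI Use Statement}

The results, proofs and text of this paper were produced by an AI system. They have not been independently refereed or machine-checked.

\appendix
\section{Proofs of Threshold \& Floor Results}

\begin{proof}
\textbf{Lemma~\ref{lem:kkt} (Structure of the Direction):}
We drop the index $k$. If $g=0$, then $d=0$ and we take $\tau=0$. Otherwise, since the constraints are polyhedral, the alignment constraint has a multiplier $\tau\ge0$. With $n=d-\tau g$,
\[
\ip{n}{y-d}\ge0\quad(y\in K),\qquad \tau\big(\ip dg-\rho\|g\|^2\big)=0 .
\]
If $\tau>0$, then $w=d-\rho g$ is orthogonal to $g$, and the choice $y=g$ gives $(\rho-\tau)(1-\rho)\|g\|^2\ge\|w\|^2$. Hence $\tau\le\rho$ in every case.

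The alignment constraint says that $\ip ng\ge(\rho-\tau)\|g\|^2\ge0$. Multiplying by $\rho-\tau$ gives $\ip nu\ge\|u\|^2$, which is equivalent to $\|n-2u\|\le\|n\|$. For $y\in K$,
\[
\ip ny\ge\ip nd=\|n\|^2+\tau\ip ng\ge\|n\|^2 .
\]
Thus $\|n\|\le\dist(0,K)$. Finally, $u$ and $n-u$ are the vectors $\frac12n\mp\frac12(n-2u)$, so both have norm at most $\|n\|$.
\end{proof}

\begin{proof}
\textbf{Lemma~\ref{lem:block} (Block Descent):}
The case $\mu=0$ is trivial, so by homogeneity we take $\|\mu\|=1$. Put $M=1+E$ and $\kappa=1-1/(16\rho)\in[0,1)$. For $k\in U$ we have $g_{U_0}\in K_k$. Lemma~\ref{lem:kkt} gives
\begin{equation}\label{eq:b0}
\|u_k\|\le\|n_k\|\le M,\qquad \|n_k\|^2\le\ip{n_k}{\mu}+ME .
\end{equation}

Split $U$ dyadically. Let $I$ be a dyadic piece with at least two blocks, with earlier half $I^-$ and later half $I^+$. Put $\zeta_k=n_k-2u_k$ and
\begin{gather*}
D=\ip{d_I}{\mu},\qquad A=\ip{n_I}{\mu},\qquad W=\frac1{|I|}\sum_{k\in I}\|\zeta_k-\zeta_I\|^2,\\
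\Delta(I)=\|n_{I^+}-n_I\|+\|u_{I^-}-u_I\|,\qquad R=M(E+\Delta(I)).
\end{gather*}
We first prove both inequalities on $I$ with error $20R$. We then choose a scale at which $R$ is small on average.

\medskip\noindent\emph{Step 1: the basic inequalities.}
Averaging \eqref{eq:b0} and using Lemma~\ref{lem:kkt}, we get
\begin{equation}\label{eq:b1}
\|\zeta_I\|^2+W\le A+R,\qquad \|n_I-u_I\|^2\le A+R,\qquad D\ge\rho+\ip{n_I-u_I}{\mu}-R .
\end{equation}
For $j\in I^-$ and $k\in I^+$ we have $g_j\in K_k$. So $\ip{n_k}{g_j}\ge0$, and hence $\ip{n_k}{u_j}\le\rho\ip{n_k}{g_j}$. Averaging over $j$ and $k$ gives
\[
\ip{n_{I^+}}{u_{I^-}}\le\rho\ip{n_{I^+}}{\mu}+ME\le\rho A+R .
\]
It follows that $\ip{n_I}{u_I}\le\rho A+2R$, and therefore
\[
\|n_I+2u_I\|^2=\|\zeta_I\|^2+8\ip{n_I}{u_I}\le(1+8\rho)A-W+17R .
\]
Since $x/2\le\rho+x^2/(16\rho)$,
\[
\rho+\ip{n_I-u_I}{\mu}=\rho+\tfrac32A-\tfrac12\ip{n_I+2u_I}{\mu}\ge\tfrac32A-\frac{\|n_I+2u_I\|^2}{16\rho}.
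\]
Combining these bounds and using $16\rho\ge1$, we obtain
\begin{equation}\label{eq:b2}
D\ge\kappa A+\frac{W}{16\rho}-18R .
\end{equation}
Also, \eqref{eq:b1} and the inequality $\sqrt x\le\frac1{32}+8x$ give
\begin{equation}\label{eq:b3}
D\ge\tfrac1{16}-\sqrt{A+R}-R\ge\tfrac1{32}-8A-9R .
\end{equation}
Adding $\kappa/8$ times \eqref{eq:b3} to \eqref{eq:b2} eliminates $A$. Since $1\le1+\kappa/8\le9/8$, the result is
\begin{equation}\label{eq:b4}
D\ge\kappa/288-20R .
\end{equation}

\medskip\noindent\emph{Step 2: a bound that survives at $\kappa=0$.}
Let $S(I)^2$ be the average of $\|g_k\|^2$ over $I$. We claim that, for a small absolute constant $c$,
\begin{equation}\label{eq:b5}
D\ge c\big(\theta-\theta^2S(I)^2\big)-20R .
\end{equation}
Since $A\ge-R$, inequality \eqref{eq:b2} gives $D\ge W/16-19R$. Put $c_0=10^{-4}$. If $D\ge c_0$ or $R\ge c_0$, then $D\ge c_0-20R$ and the claim holds.

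Suppose that $D,R<c_0$. Then \eqref{eq:b3} gives $A\ge0.0037$, so $A-D\ge1/300$. By \eqref{eq:b1},
\[
\ip{\zeta_I}{\mu}=2\ip{n_I-u_I}{\mu}-A\le-\tfrac18+4c_0-A\le-\tfrac18 .
\]
Let $\alpha$ be the fraction of $k\in I$ with $\ip{g_k}{\mu}<0$. From $d_k=n_k+\tau_kg_k$ and Cauchy--Schwarz, $A-D\le S(I)\sqrt\alpha$. For each such $k$, \eqref{eq:b0} gives $\ip{\zeta_k}{\mu}\ge\ip{n_k}{\mu}\ge-c_0$. Hence
\[
W\ge\frac\alpha{100}\ge\frac{1}{100\cdot300^2\,S(I)^2}.
\]
Since $1/S(I)^2\ge\theta-\theta^2S(I)^2$, the claim follows.

\medskip\noindent\emph{Step 3: choice of scale.}
We use the standard energy-increment argument. The differences between dyadic averages at successive levels are orthogonal in $\ell^2(U)$. By \eqref{eq:b0}, the level averages of $\|n_{I^+}-n_I\|^2+\|u_{I^-}-u_I\|^2$, summed over the $N$ levels, are therefore at most $2M^2$. At some level, the average of $\Delta(I)$ is at most $2M/\sqrt N$. At that level, the average of $R$ is at most
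\[
ME+\frac{2M^2}{\sqrt N}\le\frac{5M^2}{2\sqrt N}+\frac{\sqrt N}2E^2\le6\,\mathrm{Err}.
\]
Averaging \eqref{eq:b4} and \eqref{eq:b5} over that level proves the lemma.
\end{proof}

\begin{proof}
\textbf{Lemma~\ref{lem:upper} (Upper Bounds):}
Fix an instance. Write $\|X\|_2=(\E\|X\|^2)^{1/2}$, $h_k=\nabla f(x_k)$ and $H_k=1+\|h_k\|_2$. Decompose $g_k=\bar h_k+\bar e_k+\bar\xi_k$, where a bar denotes the exponential moving average started at zero. Then $\|\bar e_k\|\le\delta$ and $\|\bar\xi_k\|_2\le\sigma\sqrt\gamma$. The $O$ and $o$ terms below may depend on the instance.

\medskip\noindent\emph{Step 1: the gradient is asymptotically constant over a window.}
Put $r_k=\|\bar h_k-h_k\|_2$. Since $\|d_k\|\le\|g_k\|$, there is a constant $C_0$ with $\|h_{k+1}-h_k\|_2\le C_0\eta_k(H_k+r_k)$. Hence
\[
r_{k+1}\le\beta r_k+C_0\eta_k(H_k+r_k),\qquad |H_{k+1}-H_k|\le C_0\eta_k(H_k+r_k).
\]
If $r_k>H_k$ for all large $k$, the first inequality forces $r_k\to0$, which contradicts $H_k\ge1$. So $r_k\le H_k$ for arbitrarily large $k$. For such $k$,
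\[
\frac{r_{k+1}}{H_{k+1}}\le\frac{\beta r_k/H_k+2C_0\eta_k}{1-2C_0\eta_k}.
\]
As $\eta_k\to0$, the ratio $r_k/H_k$ eventually stays at most one and then tends to zero. Consequently $H_{k+1}/H_k\to1$ and $\|d_k\|_2=O(H_k)$. For each fixed $i\in\mathbb Z$,
\begin{equation}\label{eq:freeze}
\|h_{k+i}-h_k\|_2+\|\bar h_{k+i}-h_k\|_2=o(H_k).
\end{equation}

\medskip\noindent\emph{Step 2: a criterion for the floor.}
Suppose that, for some fixed $n\ge1$, $a>0$ and $a'\ge0$,
\begin{equation}\label{eq:crit}
\frac1n\sum_{i=0}^{n-1}\E\ip{h_k}{d_{k+i}}\ge a\|h_k\|_2^2-a'-o(H_k^2).
\end{equation}
We show that the limit superior in Definition 1 is then at most $a'/a$.

Put $\Sigma_T=\sum_{k<T}\eta_kH_k^2$, which tends to infinity, and $D_k=\E\ip{h_k}{d_k}$. Smoothness gives
\[
\sum_{k<T}\eta_kD_k\le f(x_0)-\inf f+\frac L2\sum_{k<T}\eta_k^2\|d_k\|_2^2=o(\Sigma_T).
\]
For any sequence with $|\chi_k|\le H_k^2$, summation by parts and the monotonicity of $\eta_k$ give
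\[
\Big|\sum_{k<T}\eta_k(\chi_{k+1}-\chi_k)\Big|\le2\eta_0H_0^2+\sum_{k<T}\eta_k(H_{k+1}^2-H_k^2)=o(\Sigma_T).
\]
Since $D_{k+i}=O(H_k^2)$, it follows that $\sum_{k<T}\eta_kD_{k+i}\le o(\Sigma_T)$ for each fixed $i\ge0$. By \eqref{eq:freeze}, $D_{k+i}=\E\ip{h_k}{d_{k+i}}+o(H_k^2)$. Summing \eqref{eq:crit} now yields
\[
a\sum_{k<T}\eta_k\|h_k\|_2^2\le a'\sum_{k<T}\eta_k+o(\Sigma_T).
\]
The conclusion follows because $H_k^2\le2+2\|h_k\|_2^2$.

\medskip\noindent\emph{Part 1.}
By the alignment constraint and $\|d_k\|\le\|g_k\|$,
\[
\ip{h_k}{d_k}\ge\rho\|g_k\|^2-\|g_k-h_k\|\|g_k\|\ge\frac\rho2\|g_k\|^2-\frac{\|g_k-h_k\|^2}{2\rho}\ge\frac\rho4\|h_k\|^2-\frac{\|g_k-h_k\|^2}\rho .
\]
Since $\|g_k-h_k\|_2\le\delta+\sigma\sqrt\gamma+o(H_k)$, Step 2 applies with $n=1$.

\medskip\noindent\emph{Part 2.}
For $j$ in the window of $k$,
\[
\bar\xi_k-\bar\xi_j=\gamma\sum_{i=j+1}^k\xi_i-\gamma\sum_{i=j}^{k-1}\bar\xi_i .
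\]
Doob's $L^2$ inequality and $\gamma m\le1$ give
\[
\Big\|\max_j\|\bar\xi_k-\bar\xi_j\|\Big\|_2\le4\gamma\sigma\sqrt m+\gamma m\sigma\sqrt\gamma\le5\gamma\sigma\sqrt m .
\]
Put $G=\delta+5\gamma\sigma\sqrt m$. Since $d_k\in K_k$, we get $\|d_k-h_k-\bar\xi_k\|_2\le G+o(H_k)$.

The vector $h_{k-i}$ is $\F_{k-i-1}$-measurable, so $|\E\ip{h_{k-i}}{\bar\xi_k}|\le\beta^{i+1}\sigma H_{k-i}$. Using \eqref{eq:freeze} and then letting $i$ grow gives $\E\ip{h_k}{\bar\xi_k}=o(H_k)$. Therefore $D_k\ge\frac12\|h_k\|_2^2-\frac12G^2-o(H_k^2)$, and Step 2 applies.

\medskip\noindent\emph{Parts 3 and 4.}
For $m\ge2^N+1$, apply Lemma~\ref{lem:block} on each sample path, with $\ell=\lfloor m/(2^N+1)\rfloor$, with $U$ starting at $k$, and with $\mu=h_k$. The average of $\bar\xi$ over one block has the form $\sum_j\omega_j\xi_j$, where the $\omega_j$ are deterministic, $0\le\omega_j\le1/\ell$ and $\sum_j\omega_j\le1$. Its second moment is thus at most $\sigma^2/\ell$. Summing over the blocks,
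\begin{equation}\label{eq:E}
\|E\|_2\le\delta+\sigma(2^N+1)\sqrt{2/m}+o(H_k).
\end{equation}
Let $c,C$ be the constants of Lemma~\ref{lem:block}.

If $\rho>1/16$, choose the least $N$ with $C/\sqrt N\le\frac c2(1-\frac1{16\rho})$. Then \eqref{eq:blockA}, \eqref{eq:E} and Step 2 prove Part 3 for $m\ge2^N+1$. Part 1 covers smaller $m$.

If $\rho=1/16$ and $\delta=0$, take $N=\lfloor\frac13\log_2m\rfloor$ and $\theta=4C/(c\sqrt N)$. By Part 1 we may assume that $m$ exceeds an absolute constant, so that $\theta\le1/8$. We have $\E S^2\le2\|h_k\|_2^2+2\sigma^2+o(H_k^2)$. Then \eqref{eq:blockB} gives \eqref{eq:crit} with
\[
a=\frac{c\theta}2,\qquad a'=2c\theta^2\sigma^2+\frac{2C\sqrt N(2^N+1)^2\sigma^2}{m}.
\]
The ratio $a'/a$ is at most an absolute constant times $\sigma^2/\sqrt{\log m}$, which proves Part 4.
\end{proof}

\begin{proof}
\textbf{Lemma~\ref{lem:ascent} (Ascent Criterion):}
The rule \eqref{eq:dir} is positively homogeneous. After multiplying $\mu$ and $y_k$ by $\sigma/s$, we may assume that $s=\sigma$. Let $\psi$ be the Huber function, equal to $r^2/2$ for $|r|\le1$ and to $|r|-1/2$ otherwise. Take
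\[
f(x)=\|\mu\|\,\psi\big(\ip x\mu/\|\mu\|\big),\qquad e_k=0,\qquad \xi_k=(y_k-\beta y_{k-1})/\gamma .
\]
This instance is admissible, and $\nabla f=\mu$ on the half-space $\Omega=\{x:\ip x\mu\ge\|\mu\|\}$. By induction, $g_k=\mu+y_k$ as long as $x_0,\dots,x_k\in\Omega$.

Let $d_k^\circ$ be the directions computed from the sequence $\mu+y_k$. They do not depend on $x_0$. By the ergodic theorem for finite Markov chains, applied to blocks of $m$ consecutive states, the averages of $\ip{d_k^\circ}{\mu}$ converge almost surely to a constant $-2a<0$. So the partial sums of $\ip{d_k^\circ}{\mu}+a$ are bounded above by an almost surely finite $Z\ge0$. Summation by parts gives
\[
\sum_{k<T}\eta_k\ip{d_k^\circ}{\mu}\le\eta_0Z-a\sum_{k<T}\eta_k .
\]
Choose $x_0$ so that $\ip{x_0}{\mu}\ge\|\mu\|+\eta_0Z$ with probability at least $1-\epsilon$. On that event the iterates never leave $\Omega$, and $f(x_k)\to\infty$.
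\end{proof}

\begin{proof}
\textbf{Lemma~\ref{lem:scalar} (Scalar Divergence):}
Work in the stationary regime. Let $D$ be the median \eqref{eq:med} computed from the $y_j$ in place of the $g_j$. Then $d_k\le D+\mu$. To apply Lemma~\ref{lem:ascent}, it suffices to show that $\E D<-\mu$.

\medskip\noindent\emph{Long bundles.}
Every recurrent state is $-1$ or lies in $[2,V]$, because a large state $y\le V$ has $\beta y>2V/y\ge2$. Put $a=\Prob(y_k=-1)=\E y_k^+$. Stationarity gives $a=\beta a+\gamma(1-p)\Prob(y_k\text{ is small})$. By \eqref{eq:stat}, $a\ge0.45$.

If both signs occur in the window, then $D=\rho y_k$. If all entries are negative, then $D=y_k=-1$. If all are positive, then $D\le y_k$. Since $\E y_k=0$,
\[
\E D\le(1-\rho)\Big(\E\big[y_k\ind_{\text{all positive}}\big]-\Prob(\text{all negative})\Big).
\]
The last probability equals $a(1-\gamma p)^{m-1}\ge0.9a$. When $y_{j-1}\ge2$,
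\[
\E[y_j^+\mid\F_{j-1}]\le\beta y_{j-1}+\gamma\le(1-\gamma/2)\,y_{j-1}.
\]
Iterating this, and using $\gamma(m-1)\ge1/2$, we get
\[
\E[y_k\ind_{\text{all positive}}]\le a(1-\gamma/2)^{m-1}\le ae^{-1/4}\le0.78a .
\]
Hence $\E D\le-0.054(1-\rho)<-\mu$. By \eqref{eq:s}, $s^2=3V/\gamma\le30m$. So $\mu/s\ge(1-\rho)/(110\sqrt m)$.

\medskip\noindent\emph{Short bundles.}
The chain has one closed class, and its conditional mean is $\beta y_{k-1}$. Since $|y_k|\le3/2$ and $h^2\le\gamma m/8$, its conditional variance is at most $\gamma+\frac94\gamma+h^2/m\le4\gamma$. We take $s=2/\sqrt\gamma$.

The positive states satisfy $1-hJ\ge\rho(1+hJ)$. So $D$ is the minimum of the window when all its entries are positive. In general,
\[
D=\rho y_k+(1-\rho)y_k\ind_{\text{constant sign}}-\big(y_k-\min_jy_j\big)\ind_{\text{all positive}} .
\]
The process of signs is symmetric, and $W$ is symmetric given the resets. The first two terms therefore have mean zero.

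The time since the last reset has mean at most $1/\gamma$ and is independent of the sign. Hence $\E[W^2\mid y_k>0]\le1/(\gamma m)\le J^2/2$. With probability at least $1/4$, the window thus starts at a positive state with $|W|<J$. Given this, the next $m-1$ steps contain no reset and exactly one move, which is upward, with probability at least
\[
\beta^{m-1}\,\frac{m-1}{2m}\Big(1-\frac1m\Big)^{m-2}\ge\frac1{2e^2}.
\]
On that event $y_k-\min_jy_j=h$. So $\E D\le-h/(8e^2)<-\mu$. Finally $J\le3/\sqrt{\gamma m}$, which gives $\mu/s\ge(1-\rho)\gamma\sqrt m/720$.
\end{proof}

\begin{proof}
\textbf{Lemma~\ref{lem:tree} (Divergence Below the Threshold):}
Use the chain of \S\ref{sec:tree} in its stationary regime, in which the phase of $k$ is uniform modulo $P$. Call the time $k$ \emph{good} if:
\begin{enumerate}
\item[(G1)] $y_k=v_k$ and $y_{k-m+1}=v_{k-m+1}$;
\item[(G2)] no negative multiple of $v_k$ is drawn during the current passage through $I_0(k)$;
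\item[(G3)] for every $l<N$, the vector $z_{I_l(k)}/w_l$ is drawn at some time in the window of $k$.
\end{enumerate}

\medskip\noindent\emph{Step 1: at a good time, $d_k=p_k$.}
By (G3) and \eqref{eq:tree}, $p_k\in K_k$. Each $y_j$ in the window is a nonnegative multiple of $v_{k-m+1}$ or of a vector drawn within the window.

If $\pm z_I/w_l$ is drawn at a time $j$ in the window, then $I$ is open at $j$ and $k\in\{j,\dots,j+m-1\}$. So $k\notin I'$, and $\ip{z_I}{p_k}=0$. Also $\ip{v_j}{p_k}\ge0$, with equality unless $I_0(j)=I_0(k)$. Since $m+\ell\le P$, the window meets only the current passage through $I_0(k)$, where (G2) applies.

Hence $\ip{y_j}{p_k}\ge0$ throughout the window. By \eqref{eq:tree}, $\ip{g_j}{p_k}\ge1=\|p_k\|^2$, so $p_k$ is the shortest vector of $K_k$. It remains to check the alignment constraint. By (G1),
\[
\rho g_k=\tfrac12\big(a_N\nu+a_0\phi_{I_0(k)}+4\rho t\big).
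\]
Since $\|4\rho t\|^2=b^2\le a_0^2+a_N^2$,
\[
\ip{p_k}{\rho g_k}=\tfrac12(a_0^2+a_N^2)\ge\tfrac14(a_0^2+a_N^2+b^2)=\|\rho g_k\|^2 .
\]
Thus $d_k=p_k$. In particular, at a good time,
\begin{equation}\label{eq:good}
\ip{d_k-\rho g_k}{\mu}=\frac12-\frac{b^2}{8\rho}.
\end{equation}

\medskip\noindent\emph{Step 2: (G1) and (G2) rarely fail.}
Let $r_i$ be the probability that $y_k=v_k$ at the $i$th step of an arc of level $0$, and put $r_0=0$. The state $v_k$ is small. By \eqref{eq:stat}, the preceding state is small with probability at least $1-\epsilon$, and a draw gives $v_k$ with probability at least $1-2\epsilon$. Hence $r_i\ge\beta r_{i-1}+\gamma(1-3\epsilon)$, and so $r_i\ge(1-3\epsilon)(1-\beta^i)$. Averaging over the phase,
\[
\Prob(y_k\ne v_k)\le3\epsilon+\frac1{\gamma\ell}\le4\epsilon .
\]
So (G1) fails with probability at most $8\epsilon$. By a union bound, (G2) fails with probability at most $\gamma\ell\epsilon^4\le2\epsilon$.

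\medskip\noindent\emph{Step 3: (G3) rarely fails.}
Fix a level $l<N$ and the phase of $k$. Lift $I=I_l(k)$ to an integer interval $[k_0,k_1]$ containing $k$, and put $i=\min(k-k_0+1,\,k_1-k+1)$. Since $|I|<4m$, we have $i\le2m$.

We claim that the window contains $n=\min(m,i)\ge i/2$ consecutive times at which $I$ is open. If $l\le N-2$, the complement of $\hat I$ has at least $2m$ points. For an earlier child, we can then use the times $j$ of the window with $j+m-1\le k_1$. For a later child, we can use those with $j\ge k_0$. If $l=N-1$, we impose both conditions. This leaves $\min(m,i,|I|-m+1)=n$ times, because $|I|\ge2m$.

Relabel these times as $1,\dots,n$. Let $\tau$ be the first of them at which $z_I/w_l$ is drawn, with $\tau=n$ if there is none. Write $\tau=\tau_{\rm s}+\tau_{\rm l}$, where the two terms count the times $1\le j\le\tau$ at which $y_{j-1}$ is small and large, respectively.

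From a small state, the required draw has probability $\gamma q_l$. So $\gamma q_l\,\E\tau_{\rm s}\le1$. Summing \eqref{eq:drift} up to $\tau$ and using \eqref{eq:stat} gives
\[
-V\le\E\|y_\tau\|^2-\E\|y_0\|^2\le\gamma V\,\E\tau-\gamma B\,\E\tau_{\rm l}.
\]
Hence $\E\tau_{\rm l}\le\epsilon(\E\tau+1/\gamma)$, and therefore $\E\tau\le3/(\gamma q_l)$. By Markov's inequality, the probability that the vector is not drawn is at most
\[
\min\Big\{1,\frac6{\gamma q_li}\Big\}\le\sqrt{\frac6{\gamma q_li}}\,.
\]
The average of $i^{-1/2}$ over $k\in I$ is at most $4/\sqrt{2^l\ell}$. Since $\gamma\ell\ge\epsilon^{-3}$, level $l$ fails with probability at most $4\sqrt{84}\,\epsilon\,2^{-l/4}$ after averaging over the phase. Summing over $l$ and adding Step 2 gives
\begin{equation}\label{eq:bad}
\Prob(k\text{ is not good})\le250\,\epsilon .
\end{equation}

\medskip\noindent\emph{Step 4: the mean step is uphill.}
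For $j\le k$ we have $\E\ip{y_j}{y_k}=\beta^{k-j}\E\|y_j\|^2$. So the average of $y_j$ over the window has second moment at most $2V/(\gamma m)$. Assume that $\gamma m\ge2V$. The average of $g_j$ over the window lies in $K_k$, so Lemma~\ref{lem:kkt} gives
\[
\big(\E\|d_k-\rho g_k\|^2\big)^{1/2}\le\|\mu\|+1 .
\]
This bound depends on $\rho$ alone. Moreover,
\[
\E\ip{\rho g_k}{\mu}=\rho\|\mu\|^2=\frac12+\frac{b^2}{16\rho}.
\]
We add \eqref{eq:good} on the good event, and use \eqref{eq:bad} and Cauchy--Schwarz on its complement. The result is
\[
\E\ip{d_k}{\mu}\le1-\frac{b^2}{16\rho}+C_\rho\sqrt\epsilon,
\]
where $C_\rho$ does not depend on $\epsilon$.

Since $b^2>16\rho$, we can fix $\epsilon=\epsilon(\rho)$ so that the right side is negative. This also fixes $V$ and $B$. Put $M_\rho=\max\{2V,2\epsilon^{-3}\}$. If $\gamma m\ge M_\rho$, then both requirements $m\ge\ell$ and $\gamma m\ge2V$ hold. Lemma~\ref{lem:ascent} and \eqref{eq:s} give divergence at level $\sigma\|\mu\|\sqrt{\gamma/(V+B)}=c_\rho\sigma\sqrt\gamma$.
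\end{proof}

\begin{proof}
\textbf{Theorem~\ref{thm:main} (Sharp Alignment Threshold):}
The three upper bounds are parts 2, 3 and 1 of Lemma~\ref{lem:upper}.

For the lower bounds, first take $f(x)=x^2/2$, $x_0=\delta$, $e_k=-\delta$ and $\xi_k=0$. The iterate never moves, so $\Fl\ge\delta$. It therefore suffices to bound $\Fl$ below by the noise term when $\sigma>0$. Lemma~\ref{lem:scalar} does this in the first two cases. In the third case, Lemma~\ref{lem:tree} does it when $\gamma m\ge M_\rho$. When $1\le\gamma m<M_\rho$, we have $1/\sqrt m\ge\sqrt{\gamma/M_\rho}$, and Lemma~\ref{lem:scalar} applies again.

The last assertion follows from the second and third cases when $\rho\ne1/16$, and from Lemma~\ref{lem:upper}(4) when $\rho=1/16$.
\end{proof}

\end{document}
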